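\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm,cite}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\operatorname{E}}

\begin{document}

\title{Stability and Minimax Accuracy of Distributed Mean-Field Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies how accurately each agent of a large system can estimate the mean-field density and its gradient. The agents are independent, uniformly elliptic reflected diffusions in a bounded domain, with bounded coefficients that are H\"older continuous in time.
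In the first part, we consider the density filters of Zheng, Han and Lin, whose stability theorem assumes two-sided bounds on the solution of a Riccati equation. We show that these bounds cannot hold. Assuming only upper bounds on the initial covariance and on the measurement weights, we prove that the $H^1$ error tends to zero exponentially when the drift is known. This holds on every undirected switching graph and under persistent $L^2$-bounded noise. The local robustness bounds for the covariance and the gain become global.
In the second part, we determine the minimax risk of an agent on an arbitrary deterministic network. We obtain its exact value when the drift is known. After an initial transient, we obtain it up to constant factors when the drift has an unknown Lipschitz error tangent to the boundary. Under such errors the Riccati filters are inconsistent. We design a local filter without a Riccati equation that attains the centralized minimax rate, provided that its consensus gain is large and the possibly state-dependent graph is connected with probability at least $1-1/N$ at each instant, where $N$ is the number of agents.
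\end{abstract}

\section{Introduction}

Feedback laws for large swarms are often written in terms of the density of the agents and its gradient \cite{ZHLfeedback}. No agent can measure these quantities. Each one knows its own position and a model of the motion, and must learn the rest from its neighbors. Two questions arise: whether a local estimator is stable, and how close it comes to the best accuracy that the network permits.

The closest earlier work is by Zheng, Han and Lin \cite{ZHL}, building on \cite{ZHLpde}. They feed a kernel density estimate (KDE) into a Kalman filter for the Fokker--Planck equation and decentralize it along the lines of \cite{Olfati}. Their main results \cite[Theorems 7 and 11]{ZHL} assert input-to-state stability (ISS) of the error in $H^1$, and local ISS of the covariance $\cP$ and of the gain. The hypotheses include
\begin{equation}\label{eq:old}
0<c_1\cI\le \cP^\dagger(t)\le c_2\cI\quad\text{for all }t\ge0,
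\end{equation}
where $\cP^\dagger$ is the generalized inverse, and a graph that is always connected. A condition of the same kind is used in \cite[Theorem 5]{ZHLfeedback}. Condition \eqref{eq:old} concerns the solution of a Riccati equation rather than its data, and it is not verified in these papers. The results also give no rate in the number $N$ of agents and no comparison with other estimators.

Rates are available for related centralized problems. Kernel estimators for particle systems are analyzed in \cite{DMH,MO}, and the minimax density rates in \cite{DMH} refer to a single snapshot. When the transition kernel is known exactly, the look-ahead estimator \cite{HG,SM} converges at rate $N^{-1/2}$. Minimax rates for independent samples from a drifting distribution are given in \cite{MU}, and for score estimation under distribution shift in \cite{Luo}. For finite-dimensional systems, the age of information has been used to design observers on switching graphs \cite{Mitra}. We know of no result that gives the optimal accuracy of mean-field density estimation in terms of the network and the quality of the model.

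Under Assumptions \ref{as:1} and \ref{as:2} below, our contribution is as follows.

(i) We show that \eqref{eq:old} always fails, and we prove stronger conclusions than those of \cite{ZHL} for the same filters without it (Theorems \ref{thm:riccati} and \ref{thm:stability}). Only upper bounds on the tuning are needed. The graph may be disconnected, the noise is measured in $L^2$ rather than $H^1$, its effect decays exponentially, and local ISS becomes global.

(ii) We determine the minimax risk of an agent on any deterministic network, with directed links, switching and delays allowed (Theorem \ref{thm:minimax}). Let $m(a)$ be the number of agents whose positions of age $a$ can reach it by time $t$. Let the drift have an unknown error, tangent to the boundary, of Lipschitz norm at most $\varepsilon\le1$. For $t\ge2$, the minimax mean squared error in $H^k$, $k=0,1$, in dimension $n$ is of order
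\[
\varepsilon^2\tau^{2-k}+\frac{\rho_k(t)^2}{m(t)},
\]
where $\tau=\sup\{a\le1:\varepsilon^2a^{2+n/2}m(a)\le1\}$ and $\rho_k(t)$ is the radius of the set of transition densities. For $\varepsilon=0$, which is the setting of \cite{ZHL}, it equals $\rho_k(t)^2/(1+\sqrt{m(t)})^2$.

(iii) We show that a drift error can leave the Riccati filters with an error of order $\varepsilon$ for every $N$ (Corollary \ref{cor:floor}). We then design a local filter that attains the centralized minimax rate for the density and the gradient together (Theorem \ref{thm:cascade}). It needs a large consensus gain and a graph that is connected with high probability at each instant. The graph may depend on the positions.

Several ingredients are borrowed. The explicit solution of a Riccati equation without process noise is classical; see \cite{DT}, and \cite{RAV} for the associated filters. Our use of the adjoint equation is the duality of \cite{KB}. Smoothing with a transition kernel comes from \cite{HG,SM,Botev}. The exact formula for $\varepsilon=0$ is obtained by applying, in a Hilbert space, the shrinkage argument of \cite{HL,Dykstra}.

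Section \ref{sec:pre} fixes notation and Section \ref{sec:prob} formulates the problems. Section \ref{sec:cen} treats the Riccati equation and estimation from a single set of positions. Section \ref{sec:dis} contains the main results, and Section \ref{sec:con} concludes. The parabolic estimates are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
Let $\Omega\subset\mathbb R^n$ be a bounded connected Lipschitz domain with outward normal $\mathbf n$. For $k\in\{0,1\}$, $\|\cdot\|_k$ is the Hilbert norm of $H^k=H^k(\Omega)$, where $H^0=L^2$. The norm of an operator from $H^j$ to $H^k$ is $\|\cdot\|_{j\to k}$. Inner products, adjoints and operator inequalities refer to $L^2$. The orthogonal projection onto functions of zero mean is $\Pi$. For $\mathbf f=(f_1,\dots,f_N)$ we set $\|\mathbf f\|_k^2=\sum_i\|f_i\|_k^2$.

Unless stated otherwise, $c,C>0$ depend only on $\Omega$ and on the constants in Assumptions \ref{as:1} and \ref{as:2}. We write $A\asymp B$ if $cB\le A\le CB$.

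\subsection{Input-to-state stability}
A state $x$ is ISS to an input $u$, in the sense of \cite{DM}, whenever
\[
\|x(t)\|\le Ce^{-\lambda t}\|x(0)\|+C\sup_{s\le t}\|u(s)\|
\]
for some $\lambda>0$ and all data. Local ISS asks for a bound of this type only for small data. In our estimates the exponential factor will multiply the input term as well.

\subsection{Two standard tools}
The singular Gronwall inequality \cite[Lemma 7.1.1]{Henry} is used in the following form. Let $\gamma>0$, $0\le q<1$, and let $y\ge0$ be integrable on $(0,1)$ with
\[
y(t)\le At^{-q}+B\int_0^t(t-r)^{\gamma-1}y(r)\,dr,\quad 0<t\le1.
\]
Then $y(t)\le C(B,\gamma,q)At^{-q}$.

Assouad's lemma \cite[Theorem 2.12]{Tsybakov} concerns laws $\mathbb P_\omega$ indexed by $\omega\in\{-1,1\}^J$. Suppose that $\operatorname{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\le1/2$ whenever $\omega,\omega'$ differ in one coordinate. Then for every estimator of $\omega$ there is an $\omega$ under which it has at least $J/4$ wrong coordinates in expectation.

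\section{Problem formulation}\label{sec:prob}

Consider $N$ independent agents
\begin{equation}\label{eq:sde}
dX_t^i=(v+F)(X_t^i,t)\,dt+\sigma(X_t^i,t)\,dW_t^i,
\end{equation}
reflected conormally at $\partial\Omega$. Their common initial density $p_0\in L^\infty(\Omega)$ is unknown. The coefficients $v,\sigma$ are known, and $F$ is an unknown drift error. For $\varepsilon\in[0,1]$, let $\mathscr F_\varepsilon$ be the set of measurable fields $F$, Lipschitz in $x$, with
\[
|F|\le\varepsilon,\qquad|\nabla F|\le\varepsilon,\qquad F\cdot\mathbf n=0\ \text{on }\partial\Omega.
\]
The model of \cite{ZHL} is the case $\varepsilon=0$. With $\Sigma=\frac12\sigma\sigma^\top$ and $b=v-\operatorname{div}\Sigma$, the Fokker--Planck equation with zero flux is
\begin{equation}\label{eq:fp}
\dot p=\cA(t)p-\operatorname{div}(Fp),\qquad p(0)=p_0,
\end{equation}
where $\langle\cA(t)f,\varphi\rangle=-\int_\Omega(\Sigma\nabla f-bf)\cdot\nabla\varphi$ for $f,\varphi\in H^1$.

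\begin{assumption}\label{as:1}
The functions $v$, $\sigma$ and $\nabla\Sigma$ are bounded on $\Omega\times[0,\infty)$, and $\Sigma\ge\nu I$ for some $\nu>0$. For each $p_0$ and $F\in\mathscr F_1$, equation \eqref{eq:sde} has a weak solution, unique in law, whose marginal densities solve \eqref{eq:fp}.
\end{assumption}

\begin{assumption}\label{as:2}
The maps $t\mapsto\Sigma(\cdot,t),\,b(\cdot,t)\in L^\infty(\Omega)$ are uniformly H\"older continuous with some exponent $\gamma>0$.
\end{assumption}

Assumption \ref{as:1} is in force throughout. Its second sentence is the usual link between the agents and the PDE. It also underlies \cite{ZHL}, and it is classical for smooth data \cite{SV}. Assumption \ref{as:2} is not made in \cite{ZHL}. In the stability results we need it only for $H^1$ bounds at a fixed time.

Let $\mathbb P_F$ be the law of one path on $[0,t]$, for a given $p_0$. Girsanov's theorem gives
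\begin{equation}\label{eq:girsanov}
\operatorname{KL}(\mathbb P_F\|\mathbb P_{F'})\le\frac1{4\nu}\int_0^t\!\!\int_\Omega|F-F'|^2p\,dx\,ds,
\end{equation}
where $p$ is the density under $F$.

Let $U(t,s)$ be the evolution operator of $\cA$, and let $\bar p(t)=U(t,0)p_0$ be the nominal density. For $\chi\in C_c^\infty(\Omega)$, the weak form of \eqref{eq:fp} gives
\begin{equation}\label{eq:weak}
\frac{d}{dt}\langle p-\bar p,\chi\rangle=\langle p,F\cdot\nabla\chi\rangle+\langle p-\bar p,\cA^*\chi\rangle,
\end{equation}
where $\cA^*\chi=v\cdot\nabla\chi+\Sigma:\nabla^2\chi$. The following facts are derived in the Appendix from classical parabolic theory.

\begin{lemma}\label{lem:fp}
The operator $U(t,s)$ preserves mass and positivity. Moreover:
\begin{itemize}
\item[(i)] For all $p_0$ and $F\in\mathscr F_1$, $\|p(t)\|_0\le C(1\wedge t)^{-n/4}$, and $c\le p(t)\le C$ for $t\ge1$.
\item[(ii)] There are $M,\lambda>0$, depending on the same data as $C$, such that $\|U(t,s)\Pi\|_{0\to k}\le\phi_k(t-s)$, where
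\[
\phi_k(a):=M(1\wedge a)^{-k/2}e^{-\lambda a}.
\]
This holds for $k=0$, and under Assumption \ref{as:2} also for $k=1$.
\item[(iii)] Under Assumption \ref{as:2}, for $0<t-s\le1$, the quantities $\sqrt{t-s}\,\|U(t,s)\|_{0\to1}$, $\|U(t,s)\|_{1\to1}$ and $\|U(t,s)^*\|_{1\to1}$ are at most $C$.
\item[(iv)] Under Assumption \ref{as:2}, there are densities $g_{t,s}(x)\in H^1$, depending continuously on $(x,s)\in\bar\Omega\times[0,t)$, such that $U(t,s)f=\int g_{t,s}(x)f(x)\,dx$ and
\[
\|g_{t,s}(x)\|_k\le C(1\wedge(t-s))^{-n/4-k/2}.
\]
\end{itemize}
\end{lemma}

Thus $g_{t,s}(x)=U(t,s)\delta_x$ is the nominal transition density. Let $\rho_k(t,s)$ be the radius of the smallest ball of $H^k$ that contains $\{g_{t,s}(x):x\in\bar\Omega\}$, and put $\rho_k(t)=\rho_k(t,0)$. Then
\begin{equation}\label{eq:rho}
\rho_k(t,t-a)\le C(1\wedge a)^{-n/4-k/2}.
\end{equation}
Applying (ii) to $g_{1,0}(x)-g_{1,0}(x')$ also gives $\rho_k(t)\le Ce^{-\lambda t}$ for $t\ge2$.

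\begin{problem}[Stability]
Prove stability of the filters of \cite{ZHL} from conditions on their data alone.
\end{problem}

\begin{problem}[Optimal accuracy]
Find the smallest worst-case mean squared error with which an agent can estimate $p(t)$ in $H^k$, and design estimators that attain it.
\end{problem}

\section{Centralized density estimation}\label{sec:cen}

\subsection{The operator Riccati equation}
Every filter in \cite{ZHL} has a gain $\cK=\cP\cB$, where $\cB=\mathcal R^{-1}$ is the inverse noise covariance and
\begin{equation}\label{eq:riccati}
\dot\cP=\cA\cP+\cP\cA^*-\cP\cB\cP,\qquad\cP(0)=\cP_0.
\end{equation}
A solution is a strongly continuous family of operators on $L^2$ with
\begin{multline*}
\cP(t)=U(t,0)\cP_0U(t,0)^*\\-\int_0^tU(t,s)(\cP\cB\cP)(s)U(t,s)^*\,ds.
\end{multline*}

\begin{definition}
Fix $\pi_0,\beta>0$. A tuning $(\cP_0,\cB)$ is \emph{admissible} if $\cP_0$ and $\cB(t)$ are self-adjoint, $\cB$ is strongly measurable, and
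\[
0\le\cP_0\le\pi_0\cI,\qquad\cP_0\mathbf1=0,\qquad0\le\cB(t)\le\beta\cI.
\]
\end{definition}

Both upper bounds and the condition $\cP_0\mathbf 1=0$ are also imposed in \cite{ZHL}. For two tunings, define their mismatch by
\[
\Xi_k(t)=\|\cP_0-\bar\cP_0\|_{k\to k}+\sup_{s\le t}\|\cB(s)-\bar\cB(s)\|_{k\to k}.
\]

\begin{theorem}\label{thm:riccati}
Let $(\cP_0,\cB)$ and $(\bar\cP_0,\bar\cB)$ be admissible. Let $k=0$, or let $k=1$ and Assumption \ref{as:2} hold. With $C$ depending also on $\pi_0,\beta$, we have:
\begin{itemize}
\item[(i)] (\textbf{Well-posedness and decay}) Equation \eqref{eq:riccati} has a unique solution, and $\|\cP(t)\|_{0\to k}\le\pi_0\phi_k(t)\phi_0(t)$.
\item[(ii)] (\textbf{Robustness}) Both $\|(\cP-\bar\cP)(t)\|_{0\to k}$ and $\|(\cK-\bar\cK)(t)\|_{0\to k}$ are at most $C\phi_k(t)\phi_0(t)\Xi_0(t)$.
\item[(iii)] (\textbf{Global ISS in $H^1$}) Let Assumption \ref{as:2} hold, and let both tunings be uniformly bounded as operators on $H^1$. Then, for all $t\ge0$,
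\[
\|(\cP-\bar\cP)(t)\|_{1\to1}+\|(\cK-\bar\cK)(t)\|_{1\to1}\le Ce^{-2\lambda t}\Xi_1(t),
\]
where $C$ depends also on that bound.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\cS(t)=U(t,0)\Pi$, $\cG(t)=\int_0^t\cS^*\cB\cS\,ds$, and
\[
\cQ=\cP_0^{1/2}\big(\cI+\cP_0^{1/2}\cG\cP_0^{1/2}\big)^{-1}\cP_0^{1/2}.
\]
Then $0\le\cG\le\beta M^2(2\lambda)^{-1}\cI$, $0\le\cQ\le\pi_0\cI$ and $\cQ=\Pi\cQ\Pi$. The family $\cG$ is Lipschitz in norm. Since $L^2$ is separable, it is strongly differentiable at almost every $t$. The same is then true of $\cQ$, and
\begin{equation}\label{eq:Q}
\dot\cQ=-\cQ\cS^*\cB\cS\cQ,\qquad\cQ(0)=\cP_0.
\end{equation}
Integrate \eqref{eq:Q}, multiply by $\cS(t)$ on the left and by $\cS(t)^*$ on the right, and use $\cS(t)=U(t,s)\cS(s)$. This shows that
\begin{equation}\label{eq:factor}
\cP=\cS\cQ\cS^*
\end{equation}
solves \eqref{eq:riccati}. Any two solutions are locally bounded, so they agree by Gronwall's inequality. The bound follows from Lemma \ref{lem:fp}(ii).

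(ii) We have $\cQ=(\cI+\cP_0\cG)^{-1}\cP_0$ and $\bar\cQ=\bar\cP_0(\cI+\bar\cG\bar\cP_0)^{-1}$. The two inverses equal $\cI-\cQ\cG$ and $\cI-\bar\cG\bar\cQ$. Hence $\cE:=\cQ-\bar\cQ$ satisfies
\[
\cE=(\cI-\cQ\cG)(\cP_0-\bar\cP_0)(\cI-\bar\cG\bar\cQ)+\cQ(\bar\cG-\cG)\bar\cQ.
\]
Since $\|\cG-\bar\cG\|_{0\to0}\le M^2\Xi_0/(2\lambda)$, we get $\|\cE\|_{0\to0}\le C\Xi_0$. The claim follows from $\cP-\bar\cP=\cS\cE\cS^*$ and
\begin{equation}\label{eq:gain}
\cK-\bar\cK=(\cP-\bar\cP)\cB+\bar\cP(\cB-\bar\cB).
\end{equation}

(iii) We first recall an observation of Lax \cite{Lax}. If $\mathcal T$ is self-adjoint and $f\in H^1$ has $\|f\|_0=1$, then
\[
\|\mathcal Tf\|_0^{2^j}\le\|\mathcal T^{2^j}f\|_0\le\|\mathcal T\|_{1\to1}^{2^j}\|f\|_1
\]
for all $j$. Therefore $\|\mathcal T\|_{0\to0}\le\|\mathcal T\|_{1\to1}$, and $\Xi_0\le\Xi_1$. For $t\ge1$ the claim now follows from (ii). For $t\le1$, equation \eqref{eq:Q} gives $\|\cE(t)-\cE(0)\|_{0\to0}\le Ct\,\Xi_0(t)$. Write
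\[
\cP-\bar\cP=U(t,0)\cE(0)U(t,0)^*+\cS\big(\cE(t)-\cE(0)\big)\cS^*.
\]
By Lemma \ref{lem:fp}(iii), both terms have norm at most $C\Xi_1$ on $H^1$. In the same way $\|\bar\cP(t)\|_{1\to1}\le C$. We conclude by \eqref{eq:gain}.
\end{proof}

\begin{remark}
Even if \eqref{eq:old} is imposed only on functions of zero mean, it forces $\cP(t)$ to have norm at least $1/c_2$ for all $t$. This contradicts (i) in $L^2$, and under Assumption \ref{as:2} also in $H^1$. Part (iii) gives global versions of parts (ii) and (iii) of \cite[Theorems 7 and 11]{ZHL}: the two tunings may be any two of the optimal, suboptimal and local ones.
\end{remark}

\subsection{Estimation from delayed positions}
We now estimate $p(t)$ by moving positions recorded at time $t-a$ forward with the nominal model. A larger age $a$ reduces the variance and gives the drift error more time to act.

\begin{lemma}\label{lem:bv}
Let Assumption \ref{as:2} hold, $F\in\mathscr F_\varepsilon$, $0<a\le t$ and $s=t-a$.
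\begin{itemize}
\item[(i)] (\textbf{Variance}) For any fixed set $V$ of $m$ agents,
\[
\E\Big\|\frac1m\sum_{j\in V}g_{t,s}(X_s^j)-U(t,s)p(s)\Big\|_k^2\le\frac{\rho_k(t,s)^2}{m}.
\]
\item[(ii)] (\textbf{Bias}) If $s\ge1$ or $t\ge2$, then
\[
\|p(t)-U(t,s)p(s)\|_k\le C\varepsilon(1\wedge a)^{1-k/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The summands are independent, have mean $U(t,s)p(s)$, and lie in a ball of radius $\rho_k(t,s)$.

(ii) The function $\operatorname{div}(Fp)$ has zero mean because $F\cdot\mathbf n=0$, and $\|\operatorname{div}(Fp)\|_0\le C\varepsilon\|p\|_1$. Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
p(t)-U(t,s)p(s)=-\int_s^tU(t,r)\operatorname{div}(Fp)(r)\,dr.
\end{equation}
For $r_0\ge1/2$ and $r_0<r\le r_0+1$, this formula and Lemma \ref{lem:fp}(i),(iii) give
\[
\|p(r)\|_1\le\frac{C}{\sqrt{r-r_0}}+C\int_{r_0}^r\frac{\|p(r')\|_1}{\sqrt{r-r'}}\,dr'.
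\]
By the singular Gronwall inequality, $\|p(r)\|_1\le C$ for all $r\ge1$. If $s\ge1$, the $H^k$ norm of \eqref{eq:duhamel} is therefore at most $C\varepsilon\int_0^a\phi_k\le C\varepsilon(1\wedge a)^{1-k/2}$.

If $s<1$ and $t\ge2$, then $a\ge1$. We split the bias as
\[
\big[p(t)-U(t,1)p(1)\big]+U(t,1)\big[p(1)-U(1,s)p(s)\big].
\]
The first bracket has just been bounded by $C\varepsilon$. The second compares the densities at time $1$ under $F$ and under $F1_{[0,s]}$. By \eqref{eq:girsanov} and Pinsker's inequality, its $L^1$ norm is at most $C\varepsilon$. Finally, $U(t,1)$ maps $L^1$ to $H^k$ with norm at most $C$ by Lemma \ref{lem:fp}(iv).
\end{proof}

\section{Distributed density estimation}\label{sec:dis}

\subsection{Stability of the Riccati filters}
Let $G(t)$ be an undirected graph on the agents, measurable in $t$. Denote its neighbor sets by $\mathcal N_i$ and its Laplacian by $L(t)$, and let $D$ bound its degrees. The local filter of \cite{ZHL} is
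\begin{equation}\label{eq:local}
\dot{\hat p}_i=\cA\hat p_i+\cP_i\cB_i(y_i-\hat p_i)+\theta\cP_i\sum_{j\in\mathcal N_i}(\hat p_j-\hat p_i).
\end{equation}
Here $\theta\ge0$, $\cP_i$ solves \eqref{eq:riccati} for a tuning $(\cP_{i0},\cB_i)$, and $\hat p_i(0)\in L^2$ has unit mass. Solutions are understood through Duhamel's formula. In \cite{ZHL}, $y_i$ is a consensus approximation of the KDE. We allow any locally integrable $y_i:[0,\infty)\to L^2$. The centralized filter is the case of a single node.

Put $\tilde{\mathbf p}=(\hat p_i-p)_i$, $\mathbf e=(y_i-p)_i$ and $\cB=\operatorname{diag}(\cB_i)$.

\begin{theorem}\label{thm:stability}
Let $F=0$ and let all tunings be admissible. Then \eqref{eq:local} has a unique solution, which conserves mass. Moreover:
\begin{itemize}
\item[(i)] (\textbf{Convergence}) For $k=0$, and under Assumption \ref{as:2} also for $k=1$,
\[
\|\tilde{\mathbf p}(t)\|_k\le\phi_k(t)\Big(\Lambda\|\tilde{\mathbf p}(0)\|_0+\pi_0\!\int_0^t\!\phi_0\|\cB\mathbf e\|_0\,ds\Big),
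\]
where $\Lambda=1+M\sqrt{\pi_0(\beta+2\theta D)/(2\lambda)}$.
\item[(ii)] (\textbf{ISS in $H^1$}) Under Assumption \ref{as:2}, for all $t\ge0$,
\[
\|\tilde{\mathbf p}(t)\|_1\le Ce^{-\lambda t}\Big(\|\tilde{\mathbf p}(0)\|_1+\sup_{s\le t}\|\mathbf e(s)\|_0\Big).
\]
Without Assumption \ref{as:2}, the same bound holds for $(\int_t^{t+1}\|\tilde{\mathbf p}\|_1^2\,ds)^{1/2}$, with the supremum taken over $s\le t+1$. Here $C$ depends also on $\pi_0$, $\beta$ and $\theta D$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\cQ=\operatorname{diag}(\cQ_i)$, and let $\cS$ act on each component. Let $\xi$ solve
\begin{equation}\label{eq:xi}
\dot\xi=-\cQ\cS^*(\cB+\theta L)\cS\xi+\cQ\cS^*\cB\mathbf e,\quad\xi(0)=\tilde{\mathbf p}(0).
\end{equation}
This is a linear equation in $(L^2)^N$ with bounded coefficients, and the components of $\xi$ have zero mean. By \eqref{eq:factor}, $\hat p_i=p+\cS\xi_i$ solves \eqref{eq:local}. It has unit mass, and it is unique by Gronwall's inequality.

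(i) Since $\cQ$ need not be invertible, we work with the adjoint equation. Fix $t$ and a unit vector $\zeta(t)\in(L^2)^N$, and solve
\[
\dot\zeta=\cS^*(\cB+\theta L)z,\qquad z:=\cS\cQ\zeta,
\]
backward on $[0,t]$. Then
\begin{equation}\label{eq:dual}
\langle\xi(t),\zeta(t)\rangle=\langle\xi(0),\zeta(0)\rangle+\int_0^t\langle\cB\mathbf e,z\rangle\,ds.
\end{equation}
By \eqref{eq:Q} and $L\ge0$,
\begin{align*}
\frac d{ds}\langle\cQ\zeta,\zeta\rangle&=-\langle\cB z,z\rangle+2\langle(\cB+\theta L)z,z\rangle\\
&\ge\langle(\cB+\theta L)z,z\rangle\ge0.
\end{align*}
Hence $\langle\cQ\zeta,\zeta\rangle\le\pi_0$ on $[0,t]$, and $\int_0^t\langle(\cB+\theta L)z,z\rangle\,ds\le\pi_0$.

The first of these bounds and $\cQ^2\le\pi_0\cQ$ give $\|z(s)\|_0\le\pi_0\phi_0(s)$. The second, together with $\cB+\theta L\le(\beta+2\theta D)\cI$ and the Cauchy--Schwarz inequality, gives
\begin{align*}
\|\zeta(0)\|_0&\le1+\int_0^t\phi_0\,\|(\cB+\theta L)z\|_0\,ds\\
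&\le1+\frac{M}{\sqrt{2\lambda}}\sqrt{(\beta+2\theta D)\pi_0}=\Lambda.
\end{align*}
Insert both estimates in \eqref{eq:dual} and take the supremum over $\zeta(t)$. This bounds $\|\xi(t)\|_0$ by the bracket in (i). It remains to use $\tilde{\mathbf p}=\cS\xi$ and Lemma \ref{lem:fp}(ii).

(ii) Let $Y(t)=\|\tilde{\mathbf p}(0)\|_0+\sup_{s\le t}\|\mathbf e(s)\|_0$. The proof of (i) and \eqref{eq:xi} give $\|\xi\|_0+\|\dot\xi\|_0\le CY$. For $t\ge1$, the first claim follows from (i). For $t\le1$, write
\[
\tilde{\mathbf p}(t)=U(t,0)\tilde{\mathbf p}(0)+\cS(t)\big(\xi(t)-\xi(0)\big).
\]
By Lemma \ref{lem:fp}(iii), its $H^1$ norm is at most $C\|\tilde{\mathbf p}(0)\|_1+C\sqrt t\,Y$.

For the second claim, $\tilde{\mathbf p}$ is a weak solution of $\dot{\tilde{\mathbf p}}=\cA\tilde{\mathbf p}+\cS\dot\xi$. The energy inequality bounds $\int_t^{t+1}\|\tilde{\mathbf p}\|_1^2$ by
\[
C\|\tilde{\mathbf p}(t)\|_0^2+C\int_t^{t+1}\|\cS\dot\xi\|_0^2\,ds\le Ce^{-2\lambda t}Y(t+1)^2.\qedhere
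\]
\end{proof}

For the particular weights used in \cite{ZHL}, no bound on the noise is needed. However, the decay of the gain makes the filter follow its model even when the model is wrong.

\begin{corollary}\label{cor:floor}
Let the tunings be admissible, with $\cB_i$ the multiplication by $1/(\bar ky_i)$ for a constant $\bar k>0$. Then, on every sample path:
\begin{itemize}
\item[(i)] If $F=0$, then $\|\hat p_i(t)-p(t)\|_k=O(e^{-\lambda t})$ as $t\to\infty$, for $k$ as in Theorem \ref{thm:stability}(i).
\item[(ii)] For each $\varepsilon\in(0,1]$ there is $F\in\mathscr F_\varepsilon$ such that
\[
\limsup_{t\to\infty}\|\hat p_i(t)-p(t)\|_0\ge c\varepsilon
\]
for every $N$, every graph and every such tuning.
\end{itemize}
\end{corollary}

\begin{proof}
The function $\cB_i(y_i-\bar p)=1/\bar k-\cB_i\bar p$ is bounded in $L^2$ uniformly in time. Theorem \ref{thm:stability}(i) holds for arbitrary $y_i$, so we may apply it with $\bar p$ in place of $p$, whatever $F$ is. It gives $\|\hat p_i-\bar p\|_k=O(e^{-\lambda t})$, which proves (i).

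For (ii), fix a nonzero $\chi\in C_c^\infty(\Omega)$ with $|\nabla\chi|,|\nabla^2\chi|\le1$, and take $F=\varepsilon\nabla\chi$. Integrate \eqref{eq:weak} over $[t,t+1]$, $t\ge1$, and use $p\ge c$. We obtain $c\varepsilon\le C\sup_{[t,t+1]}\|p-\bar p\|_0$.
\end{proof}

\subsection{Optimal accuracy on a given network}
Fix an agent $i$ and a time $t$. A deterministic network enters only through the sets $V(a)$, $0\le a\le t$, of agents from which a message sent at time $t-a$ can reach $i$ by time $t$. Relaying is allowed and message sizes are unrestricted. We assume only that $i\in V(0)$ and that $V(a)$ is nondecreasing in $a$. This covers directed links, switching, delays and disconnection. Put $m(a)=|V(a)|$.

An \emph{estimator} is any measurable function of the positions $\{X^j_{t-a}:0\le a\le t,\ j\in V(a)\}$ and of independent randomness. Define
\begin{align*}
\mathfrak R_k&=\inf_{\hat p}\ \sup_{p_0,\ F\in\mathscr F_\varepsilon}\E\|\hat p-p(t)\|_k^2,\\
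\tau&=\sup\{a\in(0,1]:\varepsilon^2a^{2+n/2}m(a)\le1\}\qquad(t\ge1).
\end{align*}
Since $m\le N$, we have $\tau>0$.

\begin{theorem}\label{thm:minimax}
Let Assumption \ref{as:2} hold and let $k\in\{0,1\}$.
\begin{itemize}
\item[(i)] (\textbf{Known drift}) If $\varepsilon=0$, then for every $t>0$,
\[
\mathfrak R_k=\frac{\rho_k(t)^2}{\big(1+\sqrt{m(t)}\big)^2}.
\]
\item[(ii)] (\textbf{Uncertain drift}) For all $\varepsilon\in[0,1]$ and $t\ge2$,
\[
\mathfrak R_k\asymp\varepsilon^2\tau^{2-k}+\frac{\rho_k(t)^2}{m(t)}.
\]
The constants do not depend on $t$, $N$, $\varepsilon$ or the network.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $g=g_{t,0}$, $m=m(t)$ and $\rho=\rho_k(t)$. Let $g_*$ be the center of the smallest ball containing the compact set $g(\bar\Omega)$. The estimator
\[
\hat p=\frac{1}{1+\sqrt m}\Big(g_*+\frac1{\sqrt m}\sum_{j\in V(t)}g(X_0^j)\Big)
\]
satisfies
\begin{multline*}
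(1+\sqrt m)^2\,\E\|\hat p-p(t)\|_k^2\\
=\E\|g(X_0^i)-p(t)\|_k^2+\|p(t)-g_*\|_k^2\\
=\E\|g(X_0^i)-g_*\|_k^2\le\rho^2.
\end{multline*}

For the lower bound, note that $g_*$ lies in the closed convex hull of the points of $g(\bar\Omega)$ at distance $\rho$ from it. Otherwise, a small move of the center in a separating direction would reduce the radius. Hence there are finitely many points $x_l$ and a positive probability vector $w$ such that the variance of $(g(x_l))_l$ under $w$ is arbitrarily close to $\rho^2$. Let $f_l$ be the uniform density on a small neighborhood of $x_l$ in $\Omega$. By continuity of $g$, the variance $\rho_w^2$ of $(U(t,0)f_l)_l$ under $w$ can also be made arbitrarily close to $\rho^2$.

Take $p_0=\sum_l\vartheta_lf_l$, where $\vartheta$ has the Dirichlet prior with parameter $\sqrt m\,w$. Reveal to the estimator the entire paths of the $m$ agents and the components $l$ from which they started. Given these labels, the paths are independent of $\vartheta$. The posterior is therefore the Dirichlet posterior of $m$ multinomial trials, whose expected covariance is
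\[
\frac{\sqrt m\,(\operatorname{diag}w-ww^\top)}{(\sqrt m+1)(\sqrt m+m)}=\frac{\operatorname{diag}w-ww^\top}{(1+\sqrt m)^2}.
\]
Since $p(t)=\sum_l\vartheta_lU(t,0)f_l$, the Bayes risk is $\rho_w^2/(1+\sqrt m)^2$. This proves (i).

(ii) \emph{Upper bound.} Use the estimator
\begin{equation}\label{eq:relay}
\hat p=\frac1{m(a)}\sum_{j\in V(a)}g_{t,t-a}(X^j_{t-a}).
\end{equation}
If $\tau>1/2$, take $a=t$. By Lemma \ref{lem:bv}, the risk is at most $C\varepsilon^2+\rho_k(t)^2/m(t)$. If $\tau\le1/2$, take $a=2\tau$. Then $1/m(a)<\varepsilon^2a^{2+n/2}$. By Lemma \ref{lem:bv} and \eqref{eq:rho}, the risk is at most
\[
C\varepsilon^2a^{2-k}+\frac{Ca^{-n/2-k}}{m(a)}\le C\varepsilon^2\tau^{2-k}.
\]

\emph{Lower bound.} Part (i) gives $\mathfrak R_k\ge\rho_k(t)^2/(4m(t))$. It remains to prove $\mathfrak R_k\ge c\varepsilon^2\tau^{2-k}$ for $\varepsilon>0$. We use drift errors that act too late for agent $i$ to identify them.

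\emph{Step 1: construction.} Fix $p_0$ and put $a=\tau/2$, so that
\begin{equation}\label{eq:a}
\varepsilon^2a^{2+n/2}m(a)\le1.
\end{equation}
Fix a closed cube in $\Omega$ of side $h_0\le1$. Divide it into $J=(h_0/h)^n$ cubes $Q_l=x_l+(0,h)^n$, where $h=h_0/\lceil a^{-1/2}\rceil$. Then $ca\le h^2\le a$. Fix a nonzero $\chi\in C_c^\infty((0,1)^n)$ with $\int\chi=0$ and $|\nabla\chi|,|\nabla^2\chi|\le1$. Set $\chi_l(x)=\chi((x-x_l)/h)$. Let $\Delta=\kappa h^2$, where $\kappa\in(0,1]$ is a small constant chosen below. For $\omega\in\{-1,1\}^J$, define
\[
F_\omega(x,s)=\varepsilon h^2\,1_{[t-\Delta,t]}(s)\sum_l\omega_l\nabla\chi_l(x).
\]
Then $F_\omega\in\mathscr F_\varepsilon$ and $|F_\omega|\le\varepsilon h$. Let $p_\omega$ be the corresponding density. Since $t-\Delta\ge1$, we have $c\le p_\omega\le C$ on $[t-\Delta,t]$.

\emph{Step 2: information.} Agents outside $V(a)$ are observed at most up to time $t-a\le t-\Delta$. The law of these observations does not depend on $\omega$. Reveal the entire paths of the other $m(a)$ agents. If $\omega$ and $\omega'$ differ in one coordinate, then independence, \eqref{eq:girsanov} and \eqref{eq:a} bound the divergence between the laws of the data by
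\[
C\,m(a)\,\Delta\,(\varepsilon h)^2h^n=C\kappa\,\varepsilon^2h^{n+4}m(a)\le C\kappa.
\]

\emph{Step 3: separation.} Let $u=p_\omega-\bar p$, so $u(t-\Delta)=0$. By \eqref{eq:weak}, $\langle u(t),\chi_l\rangle=\omega_lA_l+B_l$, where
\begin{align*}
A_l&=\varepsilon h^2\int_{t-\Delta}^t\!\int_\Omega p_\omega|\nabla\chi_l|^2\,dx\,ds\ \ge\ A:=c\,\varepsilon\Delta h^n,\\
B_l&=\int_{t-\Delta}^t\langle u,\cA^*\chi_l\rangle\,ds.
\end{align*}
Lemma \ref{lem:bv}(ii) gives $\|u(s)\|_0\le C\varepsilon\Delta$ on $[t-\Delta,t]$. The functions $\cA^*\chi_l$ have disjoint supports and $L^2$ norms at most $Ch^{n/2-2}$. Hence
\[
\Big(\sum_lB_l^2\Big)^{1/2}\le C\varepsilon\Delta^2h^{n/2-2}\le C\kappa A\sqrt J.
\]
None of these constants depends on $\kappa$. Fix $\kappa$ so that the divergence in Step 2 is at most $1/2$ and $\sum_lB_l^2\le A^2J/16$.

\emph{Step 4: conclusion.} Given an estimator $\hat p$, let $\hat\omega_l\in\{-1,1\}$ be the sign of $\langle\hat p-\bar p(t),\chi_l\rangle$. If $\hat\omega_l\ne\omega_l$, then
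\[
|\langle\hat p-p_\omega(t),\chi_l\rangle+B_l|=|\langle\hat p-\bar p(t),\chi_l\rangle-\omega_lA_l|\ge A.
\]
By Assouad's lemma, there is an $\omega$ with
\[
\frac{A^2J}{4}\le2\E\sum_l\langle\hat p-p_\omega(t),\chi_l\rangle^2+\frac{A^2J}8.
\]
For every $f\in H^k$ we have $\sum_l\langle f,\chi_l\rangle^2\le Ch^{n+2k}\|f\|_k^2$. For $k=0$ this follows from the Cauchy--Schwarz inequality on each $Q_l$. For $k=1$ we also use $\int\chi_l=0$ and the Poincar\'e inequality on $Q_l$. Therefore
\[
\E\|\hat p-p_\omega(t)\|_k^2\ge\frac{cA^2J}{h^{n+2k}}\ge c\varepsilon^2h^{4-2k}\ge c\varepsilon^2\tau^{2-k}.\qedhere
\]
\end{proof}

\begin{remark}
A central observer has $m\equiv N$. For $t\ge2$ its minimax risk is of order
\begin{equation}\label{eq:central}
\varepsilon^2\min\Big\{1,(N\varepsilon^2)^{-\frac{4-2k}{n+4}}\Big\}+\frac{\rho_k(t)^2}{N}.
\end{equation}
On a $d$-dimensional periodic grid with delay $t_0\le1$ per hop, $m(a)$ is of order $\min\{N,(1+a/t_0)^d\}$. Up to constants depending on $d$ and $n$, $\tau$ is then
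\[
1\wedge\max\Big\{(N\varepsilon^2)^{-\frac2{n+4}},\ (t_0^d/\varepsilon^2)^{\frac2{2d+n+4}}\Big\}.
\]
Thus, for $\varepsilon>0$, the delay imposes an error floor that additional agents cannot remove.
\end{remark}

\subsection{A rate-optimal local density filter}
Estimator \eqref{eq:relay} relays individual positions. We now give a recursive filter in the communication model of \eqref{eq:local}, where neighbors exchange functions without delay. Fix an integer $K>(n+2)/4$ and gains $\alpha,\theta\ge0$. Agent $i$ sets $q_i^0(t)=\delta_{X_t^i}$ and runs
\begin{equation}\label{eq:cascade}
\dot q_i^l=\cA q_i^l+\alpha(q_i^{l-1}-q_i^l)+\theta\sum_{j\in\mathcal N_i}(q_j^l-q_i^l)
\end{equation}
for $l=1,\dots,K$, with $q_i^l(0)=\delta_{X_0^i}$. Its output is $\hat p_i=q_i^K$.

Let $\Phi(t,s)$ be the transition matrix of $\dot x=-\theta L(t)x$, which is doubly stochastic. We interpret \eqref{eq:cascade} through Duhamel's formula in $L^1$. The propagator of each stage is $e^{-\alpha(t-s)}\Phi(t,s)\otimes U(t,s)$. Substituting each stage into the next gives
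\begin{equation}\label{eq:rep}
\hat p_i(t)=\int\sum_j\Phi_{ij}(t,t-a)\,g_{t,t-a}(X_{t-a}^j)\,\Gamma_t(da).
\end{equation}
Here $\Gamma_t$ is the law of $Z\wedge t$, where $Z$ has density $\alpha^Ka^{K-1}e^{-\alpha a}/(K-1)!$, and $Z=\infty$ if $\alpha=0$. In particular, $\hat p_i(t)$ is nonnegative and has unit mass. The $K$ stages suppress very recent positions, whose kernels are too sharp.

Let $\lambda_2(L)$ be the second smallest eigenvalue of $L$, and put $\eta=(2K-1-n/2)^{-1}$.

\begin{theorem}\label{thm:cascade}
Let Assumption \ref{as:2} hold, $N\ge2$ and $F\in\mathscr F_\varepsilon$. Let $G(t)$ be a measurable undirected random graph process, which may depend on the positions. Suppose that, for some $\mu>0$,
\begin{equation}\label{eq:graph}
\Pr\big(\lambda_2(L(s))<\mu\big)\le1/N\quad\text{for all }s\ge1.
\end{equation}
Take $\alpha=(N\varepsilon^2)^{2/(n+4)}$ if $N\varepsilon^2>1$, and $\alpha=0$ otherwise. Take $\theta\ge2\mu^{-1}(1\vee\alpha)N^\eta\log N$. Then, for all $i$, $t\ge2$ and $k\in\{0,1\}$, the risk $\E\|\hat p_i(t)-p(t)\|_k^2$ is at most $C$ times the centralized minimax rate \eqref{eq:central}. The constant depends also on $K$.
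\end{theorem}

\begin{proof}
Let $T=N^{-\eta}/(1\vee\alpha)\le1$ and
\[
\Theta(a)=\sum_j\big|\Phi_{ij}(t,t-a)-1/N\big|\le2.
\]
By \eqref{eq:graph}, Fubini's theorem and Markov's inequality, with probability at least $1-2/N$ we have $\lambda_2\ge\mu$ on at least half of $[t-T,t]$. On this event, $\Phi(t,t-T)$ is within $e^{-\theta\mu T/2}\le1/N$ of the averaging matrix in spectral norm, so $\Theta(T)\le N^{-1/2}$. The function $\Theta$ is nonincreasing, because right multiplication by a doubly stochastic matrix contracts the $\ell^1$ norm of a row vector and fixes the uniform one. Hence
\[
\E\Theta(a)^2\le\frac1N+4\cdot\frac2N=\frac9N\quad\text{for }a\ge T.
\]

The numbers $\Phi_{ij}-1/N$ sum to zero over $j$. Therefore, on every sample path, the integrand of \eqref{eq:rep} differs from $\frac1N\sum_jg_{t,t-a}(X_{t-a}^j)$ by at most $\rho_k(t,t-a)\Theta(a)$ in $H^k$. This step uses no independence between the graph and the positions. Lemma \ref{lem:bv} and Minkowski's inequality now give
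\begin{multline}\label{eq:general}
\big(\E\|\hat p_i(t)-p(t)\|_k^2\big)^{1/2}\le\int\Big[C\varepsilon(1\wedge a)^{1-k/2}\\
+\rho_k(t,t-a)\Big(\frac4{\sqrt N}+2\cdot1_{\{a<T\}}\Big)\Big]\Gamma_t(da).
\end{multline}

If $\alpha=0$, then $\Gamma_t=\delta_t$. The right side equals $C\varepsilon+4\rho_k(t)/\sqrt N$, as required.

Otherwise $\alpha>1$. Put $r=n/4+k/2<K$. Direct integration gives $\E Z^{1-k/2}\le C\alpha^{k/2-1}$, $\E(1\wedge Z)^{-r}\le C\alpha^r$, and
\[
\E\big[Z^{-r}1_{\{Z<T\}}\big]\le C\alpha^r(\alpha T)^{K-r}\le C\alpha^rN^{-1/2},
\]
where we used $\eta(K-r)\ge1/2$. By \eqref{eq:rho}, the right side of \eqref{eq:general} is at most
\[
C\big(\varepsilon\alpha^{k/2-1}+\alpha^rN^{-1/2}\big)=2C\varepsilon\alpha^{k/2-1}.
\]
Its square is a constant multiple of the first term of \eqref{eq:central}.
\end{proof}

\begin{corollary}
Condition \eqref{eq:graph} holds with $\mu=N^{-2}$ in each of the following cases:
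\begin{itemize}
\item[(i)] $G(t)$ is always connected, as in \cite{ZHL}.
\item[(ii)] Two agents are linked whenever their distance is at most $R\le1$, where $NR^n\ge C_0\log N$. Here $C_0$ depends only on $\Omega$ and the constants in Assumption \ref{as:1}.
\end{itemize}
\end{corollary}

\begin{proof}
(i) A unit vector $x$ with zero sum has two entries that differ by at least $N^{-1/2}$. In a connected graph they are joined by a path of fewer than $N$ edges. The Cauchy--Schwarz inequality gives $x^\top Lx\ge N^{-2}$.

(ii) Cover $\bar\Omega$ by at most $CR^{-n}$ open balls of radius $R/4$ centered in $\bar\Omega$. The domain is Lipschitz and $p(s)\ge c$ for $s\ge1$, so each ball has mass at least $cR^n$. The probability that some ball contains no agent is at most $CR^{-n}e^{-cNR^n}$, which is at most $1/N$ for large $C_0$. Agents in the same or in intersecting balls are linked. If no ball is empty, the connectedness of $\bar\Omega$ thus implies that of $G(s)$, and (i) applies.
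\end{proof}

\begin{remark}
In dimensions $n\le5$ one may take $K=2$. Each agent then stores and transmits two functions on $\Omega$, whereas \eqref{eq:local} also propagates an operator. No kernel or bandwidth has to be chosen. The tuning does require $N$, $\varepsilon$ and $\mu$, and we do not claim that the lower bound on $\theta$ is sharp.
\end{remark}

\section{Conclusion}\label{sec:con}
For uniformly elliptic agents with coefficients that are H\"older continuous in time, we proved stability of the density filters of \cite{ZHL} from upper bounds on their tuning alone. We determined the minimax risk on every deterministic network: exactly for a known drift, and up to constants for $t\ge2$ under Lipschitz drift errors tangent to the boundary. A cascade of consensus filters with a large gain attains the centralized rate, also on sufficiently dense proximity graphs. The analysis is in continuous time and does not address discretization. It leaves open the minimax risk on sparse state-dependent graphs, adaptation to an unknown $\varepsilon$, and the case in which the estimates are fed back into the drift.

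\section*{Appendix: Proof of Lemma \ref{lem:fp}}

\emph{Basic properties and (i).} Equation \eqref{eq:fp} has the form $\partial_tu=\operatorname{div}(\Sigma\nabla u-(b+F)u)$ with zero flux and bounded coefficients. For data in $L^2$ it has a unique weak solution, which satisfies
\[
\frac{d}{dt}\|u\|_0^2+\nu\|u\|_1^2\le C\|u\|_0^2.
\]
Testing with $\mathbf 1$ and with the negative part of $u$ shows that mass and positivity are preserved. Hence the flow contracts $L^1$. Nash's inequality $\|u\|_0^{2+4/n}\le C\|u\|_1^2\|u\|_{L^1}^{4/n}$ then gives
\begin{equation}\label{eq:nash}
\|u(t)\|_0\le C(1\wedge(t-s))^{-n/4}\|u(s)\|_{L^1}.
\end{equation}

Weak solutions of linear, uniformly parabolic equations in divergence form with bounded measurable coefficients are locally H\"older continuous. Nonnegative solutions satisfy the interior Harnack inequality, with constants that depend on the coefficients only through their bounds and ellipticity \cite{AS}. Both facts extend to $\partial\Omega$ by reflection. Indeed, flatten the boundary locally by $(x',x_n)\mapsto(x',x_n-\psi(x'))$, which is bi-Lipschitz with unit Jacobian. Then extend the solution evenly and reflect the coefficients. The result is a weak solution, across the boundary, of an equation of the same type. The same applies to the backward adjoint equation.

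A finite chain of Harnack inequalities now gives
\[
\sup_\Omega p(t-\tfrac12)\le C\inf_\Omega p(t),\qquad t\ge1.
\]
Since $\inf p\le1/|\Omega|\le\sup p$ at all times, we obtain $c\le p(t)\le C$ for $t\ge1$. Together with \eqref{eq:nash}, this proves (i).

\emph{Proof of (iii).} For fixed $t$, the form of $\cA(t)$ is bounded on $H^1$ and satisfies G\aa rding's inequality, uniformly in $t$. It generates an analytic semigroup $e^{a\cA(t)}$. For $0<a\le1$, its norms into $H^1$ from $H^1$, $L^2$ and $(H^1)^*$ are at most $C$, $Ca^{-1/2}$ and $Ca^{-1}$, respectively \cite[Section 3.6]{Tanabe}. For $u(r)=U(r,s)f$, we have
\[
u(t)=e^{(t-s)\cA(t)}f+\int_s^te^{(t-r)\cA(t)}\big(\cA(r)-\cA(t)\big)u(r)\,dr.
\]
By Assumption \ref{as:2}, for $j=0,1$,
\[
\|u(t)\|_1\le C(t-s)^{\frac{j-1}2}\|f\|_j+C\int_s^t(t-r)^{\gamma-1}\|u(r)\|_1\,dr.
\]
The singular Gronwall inequality gives the two bounds on $U$. Reversing time and using the adjoint forms gives the bound on $U^*$.

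\emph{Proof of (ii).} The lower bound in (i) holds from any initial time and for any initial density in $L^2$. Let $f$ have zero mean, and apply this bound to $f^+$ and $f^-$, which have equal mass. Subtracting their common lower bound yields
\[
\|U(s+1,s)f\|_{L^1}\le(1-c|\Omega|)\|f\|_{L^1}.
\]
By iteration, $\|U(t,s)f\|_{L^1}\le Ce^{-\lambda(t-s)}\|f\|_{L^1}$. For $t-s\ge1$, use this bound on $[s,t-1]$ and \eqref{eq:nash} on $[t-1,t-\frac12]$. On $[t-\frac12,t]$, use the energy inequality if $k=0$ and (iii) if $k=1$. For $t-s\le1$, only the last step is needed.

\emph{Proof of (iv).} Extend the coefficients to negative times by their values at time $0$. For $f\in L^2$, the function $(x,s)\mapsto(U(t,s)^*f)(x)$ solves the backward equation, so it is continuous on $\bar\Omega\times[0,t)$. By \eqref{eq:nash} and duality, it is bounded by $C(1\wedge(t-s))^{-n/4}\|f\|_0$. Hence
\[
\langle g_{t,s}(x),f\rangle:=(U(t,s)^*f)(x)
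\]
defines a weakly continuous family in $L^2$ that represents $U(t,s)$ and obeys the bound for $k=0$. Its members are densities because $U^*$ preserves positivity and fixes $\mathbf 1$. For $s<r<t$, we have $g_{t,s}(x)=U(t,r)g_{r,s}(x)$. Taking $r=t-\frac12(1\wedge(t-s))$ gives the bound for $k=1$. Finally, $U(t,r):L^2\to H^1$ is compact, as one sees by splitting $[r,t]$ and using (iii) and Rellich's theorem. It therefore turns weak continuity into continuity in $H^1$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{ZHLfeedback} T. Zheng, Q. Han, and H. Lin, ``Feedback interconnected mean-field density estimation and control,'' arXiv:2106.00899, 2021.
\bibitem{ZHL} T. Zheng, Q. Han, and H. Lin, ``Distributed mean-field density estimation for large-scale systems,'' arXiv:2106.05318, 2021.
\bibitem{ZHLpde} T. Zheng, Q. Han, and H. Lin, ``PDE-based dynamic density estimation for large-scale agent systems,'' \emph{IEEE Control Syst. Lett.}, vol. 5, no. 2, pp. 541--546, 2020.
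\bibitem{Olfati} R. Olfati-Saber, ``Distributed Kalman filtering for sensor networks,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2007.
\bibitem{DMH} L. Della Maestra and M. Hoffmann, ``Nonparametric estimation for interacting particle systems: McKean--Vlasov models,'' arXiv:2011.03762, 2020.
\bibitem{MO} A. Laurindo Monteiro and R. I. Oliveira, ``Nonparametric inference on Fokker-Plank and McKean-Vlasov models,'' arXiv:2606.14514, 2026.
\bibitem{HG} S. G. Henderson and P. W. Glynn, ``Computing densities for Markov chains via simulation,'' \emph{Math. Oper. Res.}, vol. 26, pp. 375--400, 2001.
\bibitem{SM} J. Stachurski and V. Martin, ``Computing the distributions of economic models via simulation,'' \emph{Econometrica}, vol. 76, pp. 443--450, 2008.
\bibitem{MU} A. Mazzetto and E. Upfal, ``Nonparametric density estimation under distribution drift,'' arXiv:2302.02460, 2023.
\bibitem{Luo} W. Luo, N. K. Chada, S. Zhang, and L. Yu, ``Robustness of diffusion models under distribution shift,'' arXiv:2609.27546, 2026.
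\bibitem{Mitra} A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, ``Distributed state estimation over time-varying graphs: Exploiting the age-of-information,'' arXiv:2001.07006, 2020.
\bibitem{DT} P. Del Moral and J. Tugaut, ``On the stability and the uniform propagation of chaos properties of ensemble Kalman--Bucy filters,'' arXiv:1605.09329, 2016.
\bibitem{RAV} A. S. Reddy, A. Apte, and S. Vadlamani, ``Asymptotic properties of linear filter for noise free dynamical system,'' arXiv:1901.00307, 2019.
\bibitem{KB} R. E. Kalman and R. S. Bucy, ``New results in linear filtering and prediction theory,'' \emph{J. Basic Eng.}, vol. 83, pp. 95--108, 1961.
\bibitem{Botev} Z. I. Botev, J. F. Grotowski, and D. P. Kroese, ``Kernel density estimation via diffusion,'' \emph{Ann. Statist.}, vol. 38, pp. 2916--2957, 2010.
\bibitem{HL} J. L. Hodges and E. L. Lehmann, ``Some problems in minimax point estimation,'' \emph{Ann. Math. Statist.}, vol. 21, pp. 182--197, 1950.
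\bibitem{Dykstra} R. Dykstra, ``Minimax estimation of a mean vector for distributions on a compact set,'' \emph{ASTIN Bull.}, vol. 20, pp. 173--180, 1990.
\bibitem{DM} S. Dashkovskiy and A. Mironchenko, ``Input-to-state stability of infinite-dimensional control systems,'' \emph{Math. Control Signals Syst.}, vol. 25, pp. 1--35, 2013.
\bibitem{Henry} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}. Springer, 1981.
\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, ``Diffusion processes with boundary conditions,'' \emph{Comm. Pure Appl. Math.}, vol. 24, pp. 147--225, 1971.
\bibitem{Lax} P. D. Lax, ``Symmetrizable linear transformations,'' \emph{Comm. Pure Appl. Math.}, vol. 7, pp. 633--647, 1954.
\bibitem{AS} D. G. Aronson and J. Serrin, ``Local behavior of solutions of quasilinear parabolic equations,'' \emph{Arch. Rational Mech. Anal.}, vol. 25, pp. 81--122, 1967.
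\bibitem{Tanabe} H. Tanabe, \emph{Equations of Evolution}. Pitman, 1979.
\end{thebibliography}

\end{document}
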